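# Reasoning on Schemata of Formulæ with Small Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier showed that satisfiability of schemata of formulæ, defined by recursion on an algebraic structure, reduces to satisfiability of a finite disjunction of base formulæ. A short, elementary proof is given under the same hypotheses: finitely many monadic recursive definitions, base components with at most one parameter, constructors that may be non-free but whose equations decompose, and a class of interpretations with their closure properties. Decidability and semi-decidability thus pass to schemata from conjunctions of base formulæ and disequations between parameters. The proof describes a model by a finite acyclic graph and bounds the smallest such graph. It also shows that exponentially many parameters suffice in each disjunct.

## 1 Introduction

We consider families of formulæ that are indexed by the elements of an inductive structure and defined by recursion on the index. For example, let $p$ be an uninterpreted predicate on lists, and define

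$$d_{nil}\to p(nil),\qquad d_{cons(x,y)}\to d_y\wedge(\neg p(y)\vee p(cons(x,y))).$$

The *schema* $d_A\wedge\neg p(A)$ is unsatisfiable, whichever list the *parameter* $A$ denotes. A propositional solver can confirm this for each given list, but the general statement calls for induction.

Echenim and Peltier [5] proved that this kind of induction can be automated. From a schema, one can compute an equisatisfiable finite disjunction of conjunctions of *base formulæ*, which involve no recursion. Decidability and semi-decidability therefore transfer from the base language. Their hypotheses are recalled in Section 2; the main syntactic one is that each base component refers to at most one parameter. Their proof uses a tableau calculus with more than a dozen rules, an instantiation strategy driven by term depth, a loop rule with a global soundness argument, a termination measure and a well-quasi-ordering.

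We prove the same theorem without these devices. Only finitely many properties of an element matter to a given schema, and we call the set of those it has its *colour*. A model is then described by a finite coloured graph, or *diagram*, whose edges lead from an element to the arguments from which it is constructed.

One cannot simply keep one node of each colour. Let $\mathit{single}$ define the lists of length one:

$$\mathit{empty}_{nil}\to\top,\quad \mathit{empty}_{cons(x,y)}\to\bot,\quad \mathit{single}_{nil}\to\bot,\quad \mathit{single}_{cons(x,y)}\to \mathit{empty}_y .$$

In a model of

$$\mathit{single}_A\wedge \mathit{single}_B\wedge p(A)\wedge\neg p(B)\tag{1}$$

the entries of $A$ and $B$ must differ, although the schema mentions no property of entries. Merging them would merge $A$ with $B$.

The proof rests on one observation about a smallest diagram. Set aside the first few nodes of each colour. Every other node has a parent of which it is the only child not set aside. As a result, the diagram is covered by a few paths on which no colour is repeated, and its size is at most quadratic in the number of colours.

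### Related Work

The logic and the transfer theorem are those of [5], which extends results on propositional schemata [2]. Peltier [8] later gave an automata-based procedure for schemata defined by induction on a parameter over decidable base logics. We reprove the reduction and the transfer theorem of [5] with a different procedure, and make no statement about the tableau rules of [5] themselves.

The need to keep shared subterms distinct is familiar from negative set constraints [1, 4, 9]. The work closest to our combinatorial lemma is that of Charatonik [3], who proved that emptiness is NP-complete for automata running on DAG representations of trees. The plan of keeping the earliest nodes of each state and pumping along a few paths comes from this line of work, and we claim no priority for a polynomial bound in the case of free constructors. Barguñó et al. [6] handle global constraints and constraints between siblings modulo flat theories. Like [5], they rely on a well-quasi-ordering.

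We obtain the paths by *shifting*, a technique from extremal set theory [7]: a set of children is replaced by a set of earlier nodes whenever the latter is unused. Since the step acts on sets of children, it also covers non-free constructors and equations between siblings. The way a model is rebuilt from a diagram, by re-indexing the base symbols, is adapted from [5]. No result of the cited papers is used.

The proofs are given in full in the Appendix.

## 2 The Logic of Iterated Schemata

We recall the setting of [5]. The signature is many-sorted, and some sorts are *inductive*. There is a finite non-empty set of *constructors*, each with an inductive result sort. A *data sort* is a sort that occurs in the profile of a constructor; it need not be inductive. Each data sort has an infinite supply of uninterpreted constants, called *parameters*.

All other function symbols are *base symbols*. Their result sorts are non-inductive, but their argument sorts are arbitrary. Predicates are encoded as Boolean-valued base symbols. There are also finitely many *defined symbols* $d$, which are monadic predicates on inductive sorts, written $d_t$. Formulæ are in negation normal form, and distinct sorts have disjoint domains.

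**Definition 1.** Let $z$ be a variable of a data sort. A *test* of this sort is a formula $\gamma(z)$ of one of two kinds:

- a *defined literal*, $d_z$ or $\neg d_z$;
- a *base test*, which contains no defined symbol, constructor or parameter, no free variable other than $z$, and no quantifier over an inductive sort.

A formula is *flat* over a set $T$ of terms if it is built with $\wedge,\vee,\top,\bot$ from formulæ $\gamma(t)$, $t\simeq t'$ and $t\not\simeq t'$, where $\gamma$ is a test and $t,t'\in T$. A *schema* is a formula that is flat over a finite non-empty set of parameters.

We regard a flat formula as given together with its decomposition into tests. The variable $z$ need not occur in a base test, so closed base formulæ are included. We replace $z\simeq z$ by $\top$. Hence, if $z$ is inductive, it occurs in a base test only as an argument of base symbols.

**Definition 2.** The *rule system* $\mathfrak R$ contains one rule $d_{f(\vec x)}\to\psi$ for each defined symbol $d$ and each constructor $f$ of its sort. Here $\vec x$ is a tuple of distinct variables, and $\psi$ is flat over $\vec x$, $f(\vec x)$ and parameters of non-inductive sorts. Any defined symbol applied to $f(\vec x)$ in $\psi$ is smaller than $d$ in a fixed strict ordering.

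Let $\ell$ be a defined literal and $f$ a constructor of its sort. Rewrite $\ell(f(\vec x))$ to normal form, push negations inward, and write $z$ for $f(\vec x)$. We denote the resulting flat formula by $\ell^f(z,\vec x)$. Its defined literals are applied only to variables in $\vec x$.

**Definition 3.** A class $\mathfrak I$ of interpretations is *schematizable* if the following conditions hold for every $I\in\mathfrak I$.

- **(I1)** The rules are valid equivalences. Thus, if $e=f^I(\vec e)$, then $I\models\ell(e)$ iff $I\models\ell^f(e,\vec e)$.
- **(I2)** For constructors $f,g$ of the same sort, $f^I(\vec e)=g^I(\vec e\,')$ holds iff $\Delta^{f,g}(\vec e,\vec e\,')$ does, and in that case the two tuples have the same set of components. Here $\Delta^{f,g}$ is a given positive Boolean combination of equations between variables, independent of $I$.
- **(I3)** Every element of an inductive sort is obtained from elements of non-inductive sorts by finitely many applications of constructors.
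- **(I4)** Changing the values of parameters in $I$ gives a member of $\mathfrak I$.
- **(I5)** Let $\lambda$ be a sort-preserving map from the domain of $I$ to itself that is the identity on non-inductive sorts. Then $\mathfrak I$ contains the interpretation $\lambda(I)$ obtained by interpreting each base symbol $g$ as $(e_1,\dots,e_n)\mapsto g^I(\lambda(e_1),\dots,\lambda(e_n))$.

In (I4) and (I5), the domains and constructors are unchanged, and the defined symbols are re-evaluated by the rules.

For example, a commutative binary constructor $f$ is described by taking $\Delta^{f,f}$ to be $(x_1\simeq y_1\wedge x_2\simeq y_2)\vee(x_1\simeq y_2\wedge x_2\simeq y_1)$.

From now on $\mathfrak R$ and a schematizable class $\mathfrak I$ are fixed, and *satisfiable* means having a model in $\mathfrak I$.

*Remark.* These definitions spell out three conventions on which the proofs in [5] also rely.

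1. There are finitely many constructors and rules, schemata are closed, and parameters can be reassigned like variables.
2. The restriction to one parameter per base component applies to rules after all their variables, inductive or not, have been instantiated by parameters. Otherwise the rule $d_{cons(x,y)}\to \delta(cons(x,y))\simeq x\wedge T(\delta(y),x)\wedge d_y$ would express reachability for any Presburger-definable relation $T$, which is undecidable.
3. The base solver receives finite sets of formulæ, read conjunctively, which may include disequations between parameters. The irreducible nodes of [5, Theorem 2] are such sets. We need disequations only for parameters of non-inductive sorts.

## 3 Proof Procedure

Fix a schema $\phi$. Let $P$ be the set of parameters of $\phi$ and $\mathfrak R$. Let $\Gamma$ be the least set of tests that contains the tests of $\phi$ and, with each defined literal $\ell$, the tests of all the formulæ $\ell^f$. Let $s$ be the number of data sorts, and let $a\geq1$ bound the arities of the constructors. Put

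$$q=|P|+s\,2^{|\Gamma|},\qquad N=a(a+1)\,q^2 .$$

A *graph* $G$ consists of a finite set of positive integers, its *nodes*, with the following data:

- for each node $v$, a data sort and a set $\tau(v)\subseteq\Gamma$ of tests of that sort;
- for each node $v$ of an inductive sort, a *label* $f(v_1,\dots,v_n)$, where $f$ is a constructor of that sort and the $v_i$ are nodes of the appropriate sorts with $v_i<v$;
- for each $A\in P$, a node $\nu(A)$ of the sort of $A$. Such nodes are called *named*.

The $v_i$ are the *children* of $v$, and $v$ is their *parent*. We write $\mathrm{ch}(v)$ for the set of children of $v$, which is empty if $v$ has no label.

A flat formula whose free variables have been replaced by nodes can be evaluated in $G$. A parameter $A$ stands for $\nu(A)$, the formula $\gamma(v)$ is true iff $\gamma\in\tau(v)$, and $\simeq$ is identity of nodes. We write $G\Vdash\psi$ if $\psi$ evaluates to true.

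**Definition 4.** A graph $G$ is a *diagram* if it satisfies the following conditions.

- **(D1)** $G\Vdash\phi$.
- **(D2)** If $v$ has label $f(\vec v)$ and $\ell\in\tau(v)$ is a defined literal, then $G\Vdash\ell^f(v,\vec v)$.
- **(D3)** If distinct nodes $u,v$ of the same sort have labels $f(\vec u)$, $g(\vec v)$ and $\mathrm{ch}(u)=\mathrm{ch}(v)$, then $G\nVdash\Delta^{f,g}(\vec u,\vec v)$.

Give each node $v$ its own parameter $C_v\notin P$ of the same sort, depending only on the integer $v$ and that sort. The set $\mathrm{Base}(G)$ consists of

- the formulæ $\gamma(C_v)$, for every node $v$ and every base test $\gamma\in\tau(v)$;
- the disequations $C_u\not\simeq C_v$, for distinct nodes $u,v$ of the same non-inductive sort.

**The procedure.** *List the diagrams $G$ whose nodes belong to $\{1,\dots,N\}$, and output $\mathrm{Base}(G)$ for each of them.*

The output is read as a disjunction of conjunctions. An empty output stands for $\bot$.

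*Example.* Schema (1) has the following diagram, with $\nu(A)=4$ and $\nu(B)=5$.

| node | sort | label | $\tau$ |
|---|---|---|---|
| 1, 2 | element | none | $\emptyset$ |
| 3 | list | $nil$ | $\{\mathit{empty}_z\}$ |
| 4 | list | $cons(1,3)$ | $\{\mathit{single}_z,\ p(z)\}$ |
| 5 | list | $cons(2,3)$ | $\{\mathit{single}_z,\ \neg p(z)\}$ |

Its base set is $\{p(C_4),\ \neg p(C_5),\ C_1\not\simeq C_2\}$. Merging nodes 1 and 2 would violate (D3).

## 4 Properties of the Proof Procedure

In the following statements, $\phi$, $\mathfrak R$ and $\mathfrak I$ are as in Definitions 1–3. We begin with soundness for refutation.

**Theorem 1.** *If every set output for $\phi$ is unsatisfiable, then $\phi$ is unsatisfiable.*

Completeness holds for diagrams of any size.

**Theorem 2.** *If $G$ is a diagram for $\phi$ and $\mathrm{Base}(G)$ is satisfiable, then $\phi$ is satisfiable.*

Termination comes with an explicit bound.

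**Theorem 3.** *The procedure terminates. Each output set contains at most $N$ parameters, and $N$ is at most exponential in the total size of $\phi$, $\mathfrak R$ and the constructor profiles.*

The *base formulæ* of a class $\mathfrak F$ of schemata are the instances $\gamma(A)$ of the base tests in the sets $\Gamma$ of its members, together with the disequations between parameters of non-inductive sorts. We obtain the main result of [5].

**Corollary 1.** *Every schema of $\mathfrak F$ is equisatisfiable with a computable finite disjunction of finite sets of base formulæ of $\mathfrak F$. If satisfiability is decidable for such sets, then it is decidable for $\mathfrak F$. The same implication holds for semi-decidability of unsatisfiability, and for semi-decidability of satisfiability.*

Indeed, by Theorems 1–3, it suffices to run the base solver in parallel on the finitely many output sets.

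## 5 Conclusion

In the logic of [5], the passage from schemata to base formulæ follows from a bound on the size of a smallest diagram. The bound is proved by shifting sets of children, counting, and shortening paths, and its proof does not involve the base language. The procedure is an exhaustive enumeration, chosen for the simplicity of its correctness proof. Whether the bound can help a goal-directed search remains to be investigated.

## A Proof of Theorem 1

We first read a diagram off a model.

**Lemma 1.** *If $\phi$ is satisfiable, then there is a diagram $G$ such that $\mathrm{Base}(G)$ is satisfiable.*

*Proof.* Let $I\in\mathfrak I$ be a model of $\phi$. Give height $0$ to the elements of non-inductive sorts. By (I3), every other element $e$ is the value of a constructor term over such elements; let its height be the least height of such a term. Choose a representation $e=f^I(\vec e)$ in which the arguments have smaller height than $e$.

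Start from the values of the parameters in $P$ and close under taking the chosen arguments. Since heights decrease, the resulting set is finite. Number its elements by non-decreasing height and take them as nodes, with the chosen representations as labels. Put $\nu(A)=A^I$, and let $\tau(e)$ consist of the tests in $\Gamma$ that $e$ satisfies in $I$.

A flat formula with tests in $\Gamma$, instantiated by nodes, has the same value in this graph $G$ as in $I$. Hence (D1), (D2) and (D3) follow from $I\models\phi$, (I1) and (I2) respectively. By (I4), we may interpret each $C_e$ as $e$. Base tests contain no parameters or defined symbols, so this gives a model of $\mathrm{Base}(G)$. ∎

We then make the diagram small.

**Lemma 2.** *For every diagram $G$ there is a diagram $H$ with at most $N$ nodes such that $\mathrm{Base}(H)\subseteq\mathrm{Base}(G)$.*

*Proof.* Consider the diagrams obtained from $G$ by deleting unnamed nodes and changing labels, with the sorts, $\tau$ and $\nu$ otherwise unchanged. Their base sets are contained in $\mathrm{Base}(G)$. Among them, choose $H$ with the fewest nodes and, subject to that, with the least *weight* $\sum_v\sum_{u\in\mathrm{ch}(v)}u$. Let $V$ be its set of nodes.

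The *colour* of a node $v$ consists of its sort, $\tau(v)$ and $\{A\in P\mid\nu(A)=v\}$. There are at most $q$ colours, and a named node is alone in its colour. Deleting unnamed nodes and changing labels does not affect (D1). For (D2) we use the following consequence of flatness:

$(*)$ The value of $\ell^f(v,\vec v)$ depends only on the colours of the nodes $v,\vec v$ and on which of them coincide.

Let $K$ consist of the $a$ smallest nodes of each colour, or all of them if there are fewer. Then $|K|\le aq$, and $K$ contains the named nodes.

**Step 1.** *Every node $u\notin K$ has a parent whose only child outside $K$ is $u$.*

The node $u$ has a parent, since otherwise it could be deleted. Let $X$ be the set of children of this parent. Define $\sigma:X\to V$ by fixing $u$ and the elements of $X\cap K$, and sending the remaining elements injectively to nodes of $K\setminus X$ of the same colour. This is possible because $|X|\le a$, while the colour of any $x\notin K$ has $a$ nodes in $K$, all smaller than $x$. Thus $\sigma$ is injective, preserves colours, and satisfies $\sigma(x)\le x$ and $\sigma(X)\setminus K=\{u\}$.

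It suffices to show that $\sigma(X)$ is the set of children of some node. Suppose it is not; in particular $\sigma(X)\neq X$. Apply $\sigma$ to the labels of *all* nodes whose set of children is $X$. Children remain smaller than their parents, and (D2) is preserved by $(*)$. The modified nodes are the only ones whose set of children is $\sigma(X)$. Between two of them, $\Delta^{f,g}$ keeps its value because $\sigma$ is injective. So (D3) is preserved too. We obtain a diagram with the same nodes and smaller weight, a contradiction.

For each $u\notin K$, choose such a parent $\pi(u)$. The map $\pi:V\setminus K\to V$ is injective, and $\pi(u)>u$.

**Step 2.** *There is a set $L\supseteq K$ of at most $a(a+1)q$ nodes such that, for every node $u\notin L$, the only parent of $u$ is $\pi(u)$.*

Since $\pi$ is injective, exactly $|K|$ nodes lie outside its image. Let $L$ consist of $K$ and the children of those nodes. Then $|L|\le(a+1)|K|\le a(a+1)q$. A parent of a node $u\notin L$ must be of the form $\pi(u')$. Its only child outside $K$ is $u'$, so $u'=u$.

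**Step 3.** *For every node $u$ there is an $m<q$ such that $\pi^m(u)\in L$.*

Put $u_0=u$, and put $u_{k+1}=\pi(u_k)$ as long as $u_k\notin L$. This sequence increases, so it stops at some $u_m\in L$. We show that $u_0,\dots,u_m$ have distinct colours.

Suppose $u_i$ and $u_j$ have the same colour, with $i<j$. As $u_j$ has a child, their common sort is inductive. Give $u_j$ the label of $u_i$, and delete $u_i,\dots,u_{j-1}$. The deleted nodes lie outside $L$, so they are unnamed. By Step 2, the only parent of each has been deleted or relabelled. The new children of $u_j$ are smaller than $u_i$, so they have not been deleted. We therefore have a graph.

Condition (D2) holds by $(*)$. Condition (D3) holds because the labels of distinct remaining nodes were labels of distinct nodes in $H$. This diagram has fewer nodes than $H$, a contradiction.

Finally, since $\pi$ is injective, a node $u$ is determined by the pair $(\pi^m(u),m)$ given by Step 3. Hence $|V|\le q\,|L|\le N$. ∎

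### Main proof

Suppose that $\phi$ is satisfiable. Lemmata 1 and 2 give a diagram with at most $N$ nodes whose base set is satisfiable. Renumber its nodes $1,2,\dots$ in increasing order. This only renames the parameters $C_v$, which preserves satisfiability by (I4). So one of the output sets is satisfiable. ∎

## B Proof of Theorem 2

Let $I\in\mathfrak I$ be a model of $\mathrm{Base}(G)$. Define the value $h(v)$ of a node by induction on $v$. If the sort of $v$ is non-inductive, put $h(v)=C_v^I$. If $v$ has label $f(\vec v)$, put $h(v)=f^I(h(\vec v))$.

**Lemma 3.** *The map $h$ is injective.*

*Proof.* Otherwise, choose $u<v$ with $h(u)=h(v)$ and $v$ as small as possible. The two nodes have the same sort, which is inductive because $I$ satisfies the disequations in $\mathrm{Base}(G)$. Let their labels be $f(\vec u)$ and $g(\vec v)$.

By (I2), the tuples $h(\vec u)$ and $h(\vec v)$ satisfy $\Delta^{f,g}$ and have the same set of components. All the children involved are smaller than $v$, so $h$ is injective on them. Therefore $\mathrm{ch}(u)=\mathrm{ch}(v)$ and $G\Vdash\Delta^{f,g}(\vec u,\vec v)$, which contradicts (D3). ∎

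### Main proof

By Lemma 3, we may define $\lambda(h(v))=C_v^I$ for each node $v$, and let $\lambda$ fix all other elements. This map preserves sorts and is the identity on non-inductive ones. Let $J$ be obtained from $\lambda(I)$ by giving each $A\in P$ the value $h(\nu(A))$. By (I5) and (I4), $J\in\mathfrak I$.

For every base test $\gamma$ and every element $e$ of its sort,

$$J\models\gamma(e)\iff I\models\gamma(\lambda(e)).\tag{2}$$

Indeed, $\gamma$ contains no parameter or defined symbol, and its quantifiers range over sorts on which $\lambda$ is the identity. Its only possible inductive term is $z$, occurring as an argument of base symbols. By structural induction, each term of non-inductive sort in $\gamma$ has the same value on both sides, and so does each subformula.

We claim that $J\models\gamma(h(v))$ for every node $v$ and every $\gamma\in\tau(v)$. For base tests, this follows from (2) and $I\models\gamma(C_v)$.

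For defined literals, we use induction on $v$. Let $\ell\in\tau(v)$, and let $f(\vec v)$ be the label of $v$. By (D2), $G\Vdash\ell^f(v,\vec v)$. Each component of this formula that is true in $G$ is true in $J$ once $h$ is applied:

- for equations and disequations, because $h$ is injective and $A^J=h(\nu(A))$;
- for base tests, by the case just treated;
- for defined literals, by the induction hypothesis, since they are applied to children of $v$.

The components are combined by $\wedge$ and $\vee$ only, so $J\models\ell^f(h(v),h(\vec v))$. Since $h(v)=f^J(h(\vec v))$, condition (I1) gives $J\models\ell(h(v))$. This proves the claim.

By the claim and the first item above, every component of $\phi$ that is true in $G$ is true in $J$. Thus (D1) yields $J\models\phi$. ∎

## C Proof of Theorem 3

The ordering in Definition 2 ensures that the formulæ $\ell^f$ can be computed. Every element of $\Gamma$ is a test of $\phi$ or $\mathfrak R$, or the negation normal form of the negation of one. Hence $\Gamma$ is computable and has linearly many elements, which gives the bound on $N$. There are finitely many graphs with nodes in $\{1,\dots,N\}$, and (D1)–(D3) are checked by Boolean evaluation. Each set $\mathrm{Base}(G)$ contains at most one parameter per node. ∎
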